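# Spanning Trees Forget: Query Lower Bounds for Tree-Based Data Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based data filtering saves calls to a large language model (LLM) by keeping or discarding whole clusters of a hierarchy. Its guarantee assumes a small cut with nearly pure clusters. Its implementation uses affinity clustering, which is determined by the minimum spanning tree (MST) of the embeddings. We prove that, in two basic models of high-dimensional data, this tree loses the quality signal. For $n$ uniform points on a sphere of dimension at least $a\log n$, no algorithm that sees the weighted MST and makes $o(n)$ adaptive queries beats random selection, whatever the quality function. On a flat torus of large fixed dimension $d$, no cut with at most $n^{1-9/d}$ clusters beats random selection, even if it is chosen with all labels known. This exponent is optimal up to the constant 9. On the same data, a standard net hierarchy filters a half-space label to any fixed accuracy with $n^{O(a)}$ and $O(1)$ queries, respectively.

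## 1 Introduction

An LLM can judge the quality of a document, but prompting it on a whole pretraining corpus is too expensive. The TBDFiltering algorithm of Busa-Fekete et al. (2026) therefore works on a hierarchical clustering of document embeddings. It samples each cluster and refines only those whose quality is mixed. If the hierarchy has a cut into $K$ nearly pure clusters, the number of queries is nearly linear in $K$. The hierarchical sampling method of Dasgupta and Hsu (2008) has a guarantee of the same kind.

Such a guarantee leaves open how large $K$ is. One hopes that it is small whenever quality is a simple function of the embedding. Results in this direction are known for trees whose cells shrink geometrically (Urner et al., 2013; Kpotufe et al., 2015). TBDFiltering, however, uses affinity clustering (Bateni et al., 2017), whose clusters are subtrees of the MST.

The known weaknesses of MST clustering do not settle the question. Single linkage is inconsistent for density clusters (Hartigan, 1981), and affinity clustering has poor approximation ratios on specially built graphs (Hajiaghayi and Knittel, 2021). These results do not bound what a cut chosen with the help of labels can achieve. Indeed, Gagolewski et al. (2023) found label-guided MST partitions to be very accurate on low-dimensional benchmarks. The degeneracy of Laplacian learning with few labels (Nadler et al., 2009) is closer in spirit, but it concerns one estimator.

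We show that on uniform high-dimensional data the number of clusters must be linear or nearly linear in $n$. Below that number, filtering has no asymptotic advantage over random selection.

Our first theorem concerns cosine similarity on a sphere of logarithmic or larger dimension. It applies to every algorithm that sees the weighted MST. The proof cuts the tree into blocks and rotates one block about its points of attachment. Enough rotations leave the entire weighted tree unchanged to hide the labels inside the block.

Our second theorem concerns fixed dimension, where neighbors almost always share a label. It shows that large subtrees of the MST nevertheless spread evenly over the whole space. The closest earlier work is in probability. Following predictions of Newman and Stein (1994) and Jackson and Read (2010), Bai et al. (2026) proved that the minimal spanning forest of a high-dimensional lattice with independent edge weights has infinitely many trees, of dimension six. We adapt part of their method to Poisson points, with cruder exponents. The new step is from a volume bound in infinite space to equidistribution for all cuts of a finite MST at once.

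## 2 Problem Formulation

The documents are embedded as independent points $x_1,\dots,x_n$ with law $\nu$. Quality is a measurable function $f$ with values in $[0,1]$ and mean $\mu=\int f\,d\nu$. We consider two models.

* **Sphere.** The law $\nu$ is uniform on $S^{d-1}$, with the angular distance. Here $d=d_n\ge a\log n$ for a fixed $a>0$, and $f$ may depend on $n$.
* **Torus.** The law $\nu$ is uniform on $\mathbb R^d/\mathbb Z^d$, with the flat distance. Here $d$ and $f$ are fixed.

A filter outputs a set $A\subseteq[n]$ of documents to keep. Writing $\bar f(A)$ for their average quality, define
$$\operatorname{gain}(A)=\frac1n\sum_{i\in A}\big(f(x_i)-\mu\big)=\frac{|A|}{n}\big(\bar f(A)-\mu\big).$$
Random selection has gain tending to $0$. For binary $f$ with $\mu=1/2$, a perfect filter has gain tending to $1/4$.

Let $M$ be the MST, viewed as a tree on $[n]$ together with its edge lengths. Let $\operatorname{cut}(A)$ be the number of edges of $M$ with exactly one endpoint in $A$. An *MST hierarchy* is one whose clusters are all connected in $M$. If $A$ is a union of clusters from a $K$-node cut of such a hierarchy, then $\operatorname{cut}(A)<K$.

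Affinity clustering repeatedly merges each cluster along its shortest outgoing edge, which is an edge of $M$. It therefore produces an MST hierarchy that is a function of $M$. So does single linkage.

We test the following assumption of Busa-Fekete et al. (2026).

**Assumption 2.1.** The hierarchy has a cut with at most $K$ clusters, each of average quality at most $\alpha$ or at least $1-\beta$.

## 3 Lower Bounds and Theoretical Analysis

### 3.1 Growing dimension

**Theorem 3.1.** *In the sphere model, consider any randomized filter, possibly designed with knowledge of $f$. Suppose it receives $M$, adaptively queries at most $q_n=o(n)$ of the values $f(x_i)$, and outputs $A$. Then $\mathbb E|\operatorname{gain}(A)|\to0$.*

*Proof.* It suffices to prove $\mathbb E\operatorname{gain}(A)\to0$ for every such filter. Indeed, $\lceil\sqrt n\rceil$ further random queries estimate the gain within $o(1)$. Replacing $A$ by $\emptyset$ when the estimate has a prescribed sign then isolates the positive or negative part of the gain.

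We may also replace $f$ by $f\circ h$, where $h$ is an independent Haar orthogonal matrix. This preserves the joint law of $M$ and the labels.

**Step 1: local structure.** For a constant $b\ge1$, let $G_b$ join the pairs whose inner product exceeds a threshold, chosen so that each edge has probability $b/n$. Inner products along the edges of a fixed tree are independent. Hence the expected number of subtrees of $G_b$ of any bounded size is $O(n)$. We record three facts.

(a) *The expected number of edges of $M$ outside $G_b$ is at most $n/b$.* By Kruskal's algorithm, their number is less than the number of components of $G_b$. That is at most $\sum_i(1+\deg_{G_b}i)^{-1}$, whose mean is at most $n/b$.

(b) *If a random set $S$ has $\mathbb E|S|\le\sigma n$ for a constant $\sigma\le1$, then its closed neighborhood in $M$ has expected size at most $4\sigma^{1/4}n$.* By (a) and Cauchy–Schwarz, the expected size is at most
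$$\sigma n+n/b+n\sqrt{\sigma(b^2+b)}.$$
Take $b=\sigma^{-1/4}$.

(c) *For fixed $b,V,\gamma$, the expected number of paths $i_0,\dots,i_m$ in $G_b$ with $m\le V$ and*
$$\Big|\langle x_{i_0},x_{i_m}\rangle-\prod_{j<m}\langle x_{i_j},x_{i_{j+1}}\rangle\Big|>\gamma$$
*is $o(n)$.* Condition on the consecutive inner products. The component of $x_{i_{j+1}}$ orthogonal to $x_{i_j}$ has uniform direction, given the earlier points. Each step therefore adds an error of $L^2$ norm at most $(d-1)^{-1/2}$. Chebyshev's inequality gives the claim.

Finally, the cap bound $\mathbb P(|\langle x_1,x_2\rangle|>s)\le(1-s^2)^{(d-1)/2}$ provides $s=s(a)<1$ such that, with probability tending to one, all distinct pairs satisfy $|\langle x_i,x_j\rangle|\le s$.

**Step 2: blocks with two pins.** Fix $\gamma\in(0,1)$ and choose $k$ with $s^k\le\gamma$. We use a standard separator construction with a size parameter $V$.

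Root $M$ at vertex 1. Repeatedly mark a lowest vertex whose remaining subtree has at least $V$ vertices, and remove that subtree. Close the marked set under lowest common ancestors. This gives a set $S$ with $|S|\le2n/V$.

Call the components of $M-S$ *blocks*. Each has fewer than $V$ vertices and one or two neighbors in $S$, called its *pins*. There is at most one pin above a block, and two pins below it would have their lowest common ancestor inside it.

By (b), applied $k$ times, we can fix $V$ so that the expected number of vertices within tree distance $k$ of $S$ is at most $\gamma n$. Set $b=V/\gamma$. Call $i$ *good* if it lies in a block and:

1. every edge of $M$ meeting that block lies in $G_b$;
2. $|\langle x_i,x_p\rangle|\le2\gamma$ for each pin $p$;
3. if there are two pins, their inner product is at most $s$ in absolute value.

An edge meets at most one block. So (a) and (c) show that the expected number of vertices that are not good is at most $2\gamma n+o(n)$.

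For good $i$, the Gram matrix of the pins has least eigenvalue at least $1-s$. The projection of $x_i$ onto their span therefore has norm at most
$$\kappa=\gamma\sqrt{8/(1-s)}.$$

**Step 3: rotations that preserve the tree.** A *pattern* $\Gamma$ is a tree on at most $V+1$ indices, with one or two leaves designated as pins and a nonempty set $B$ of other vertices. Each block, together with its pins, forms a pattern.

Let $E_\Gamma$ be the event that the edges of $M$ meeting $B$ are exactly those of $\Gamma$. Let $\mathcal F_\Gamma$ be generated by the points outside $B$ and all inner products among the vertices of $\Gamma$. Given $\mathcal F_\Gamma$, the law of $(x_i)_{i\in B}$ is invariant under orthogonal maps that fix the pins.

Let $M_\Gamma$ be the MST of the graph consisting of $\Gamma$ and all pairs outside $B$. This weighted tree is $\mathcal F_\Gamma$-measurable. On $E_\Gamma$ that graph contains $M$, so $M=M_\Gamma$.

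Put $\pi_\Gamma=\mathbb P(E_\Gamma\mid\mathcal F_\Gamma)$. The event $\Gamma\subseteq G_b$ is $\mathcal F_\Gamma$-measurable, so
$$\sum_\Gamma\mathbb P\big(E_\Gamma,\ \Gamma\subseteq G_b,\ \pi_\Gamma<d^{-1/4}\big)\le d^{-1/4}\sum_\Gamma\mathbb P(\Gamma\subseteq G_b)=o(n).$$
At an expected cost of $o(n)$ vertices, we may thus add a fourth requirement for being good: the pattern of the block satisfies $\pi_\Gamma\ge d^{-1/4}$.

**Step 4: good labels are unpredictable.** Fix $\Gamma$ and $i\in B$. Let $H\in\mathcal F_\Gamma$ be the event that $B$ is a block of $M_\Gamma$ and the four requirements hold for $i$ and $\Gamma$. As $\Gamma$ varies, the events $E_\Gamma\cap H$ partition the event that $i$ is good.

Let $Y$ indicate that the filter, run on $M_\Gamma$, never queries $B$ and keeps $i$. It is determined by $\mathcal F_\Gamma$, $h$ and the filter's coins. Let $\nu'$ be the law of $x_i$ given $\mathcal F_\Gamma$ and $E_\Gamma$. Then
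$$\mathbb E\big[1_{E_\Gamma\cap H}\,Y\,(f(hx_i)-\mu)\big]=\mathbb E\big[1_{E_\Gamma\cap H}\,Y\,m(h)\big],\tag{1}$$
where $m(h)=\int(f(hx)-\mu)\,\nu'(dx)$.

Let $f_j$ be the degree-$j$ spherical harmonic component of $f$. When $\langle x,x'\rangle=t$, the covariance of $f(hx)$ and $f(hx')$ is $\sum_{j\ge1}\|f_j\|_2^2P_j(t)$, where $P_j$ is the normalized Gegenbauer polynomial. Laplace's formula states that
$$P_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,Z\big)^j,$$
with $Z$ a coordinate of a uniform point on $S^{d-2}$. The expression in parentheses has modulus at most one. So the covariance is at most $|t|+(d-1)^{-1/2}$.

On $H$, a point drawn from $\nu'$ has a fixed projection onto the span of the pins, of norm at most $\kappa$. The direction of its remaining component has density at most $1/\pi_\Gamma\le d^{1/4}$ with respect to the uniform law. Therefore
$$\mathbb E_h\,m(h)^2\le\kappa^2+d^{1/4}(d-2)^{-1/2}+(d-1)^{-1/2}.$$
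The absolute value of (1) is thus at most $(\kappa+o(1))\,\mathbb P(E_\Gamma\cap H)$.

Sum over $i$ and $\Gamma$. The documents not yet counted are either not good or lie in a queried block, and at most $Vq_n$ lie in queried blocks. Hence
$$\limsup_n|\mathbb E\operatorname{gain}(A)|\le\kappa+2\gamma .$$
Letting $\gamma\to0$ finishes the proof. ∎

### 3.2 Fixed dimension

Here and in the appendix, $c$ and $C$ depend only on $d$, and $\mathbb B_r$ is the ball of radius $r$ about the origin. Let $\lambda_c$ be the critical intensity for percolation of Poisson points in $\mathbb R^d$ joined at distance at most one. Prim's algorithm from $y$ starts with $\{y\}$ and repeatedly adds the nearest outside point. Appendix A proves the following estimate.

**Lemma 3.2.** *There is $d_0\ge500$ such that the following holds for $d\ge d_0$. Let $\omega$ be a Poisson process of intensity $\lambda_c$ in $\mathbb R^d$. Let $I_T$ be the set built by $T$ steps of Prim's algorithm from $0$ in $\omega\cup\{0\}$. If $1\le r\le R/2$ and $T\le R^9$, then*
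$$\mathbb E|I_T\cap\mathbb B_r|\le C\big(R^{4.1}+T\,r^dR^{2-d}\big).$$

**Theorem 3.3.** *In the torus model with $d\ge d_0$,*
$$\mathbb E\max\big\{|\operatorname{gain}(A)|:\operatorname{cut}(A)\le n^{1-9/d}\big\}\to0 .$$

*Proof.* Two MST edges at a vertex form an angle of at least $60^\circ$, so degrees are bounded by some $\Delta=\Delta(d)$. Inserting a point thus changes at most $2\Delta$ edges. Replacing $n$ by a Poisson number of mean $n$ changes $O(\sqrt n)$ points and edges in expectation. It therefore suffices to treat a Poisson sample, with the bound on the cut doubled.

Rescale the torus to have side $L$, where $n=\lambda_cL^d$, and set
$$\ell=\log L,\qquad V=\lceil L^{8.8}\rceil,\qquad p=L^{-8.9},\qquad T=\lfloor L^9\rfloor,\qquad Q=L^{29}.$$

**Step 1: blocks.** Make each point a *seed* independently with probability $p$. The probability of having no seed is negligible. Assign each point to the first seed that Prim's algorithm reaches from it. The points assigned to one seed form its *basin*.

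Until it reaches a seed, Prim's algorithm selects edges that lie both in $M$ and in the MST of the graph with all seeds identified. It therefore finds the path from its starting point to the identified vertex in the latter tree. All points on this path are assigned to the same seed, so basins are connected in $M$.

Root each basin at its seed. Working upwards from the leaves, detach a remaining subtree as soon as it has at least $V$ vertices. This splits the data into connected *blocks* of size at most $\Delta V$. At most one block per basin is smaller than $V$. Since $pV\to0$, the expected number of points in these small blocks is $o(n)$.

**Step 2: reduction to a Fourier coefficient.** A block split by $A$ contains a cut edge. So, for every $A$,
$$|\operatorname{gain}(A)|\le\frac1n\sum_B\Big|\sum_{x\in B}(f(x)-\mu)\Big|+\frac{\Delta V\operatorname{cut}(A)}n .\tag{2}$$
The last term is $O(L^{-0.2})$. It remains to show that the first has mean $o(1)$.

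Trigonometric polynomials are dense in $L^1$. We may therefore replace $f-\mu$ by $e(x)=\exp(2\pi\mathrm i\,k\cdot x/L)$, for a fixed $k\in\mathbb Z^d\setminus\{0\}$. By Cauchy–Schwarz and the Mecke formula, it suffices to prove
$$\frac1n\,\mathbb E\sum_B\frac1{|B|}\Big|\sum_{x\in B}e(x)\Big|^2=\mathbb E\Big[\frac1{|B_0|}\sum_{y\in B_0}e(y)\Big]\to0 .\tag{3}$$
Here $B_0$ is the block of a point added at the origin. By Step 1, $|B_0|\ge V$ with probability tending to one.

**Step 3: finding the block locally.** We use a procedure in the spirit of partition oracles (Hassidim et al., 2009). Let $J(y)$ be Prim's run from $y$, stopped after $T$ steps or when its next edge would be longer than $\ell$. It is computed by revealing the balls of radius $\ell$ around its points.

1. Compute $J(0)$ and its first seed $s$. Admit $0$.
2. For every point $y$ within distance $\ell$ of an admitted point, compute $J(y)$. Admit $y$ if its first seed is $s$.
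3. Form the MST of the admitted points, using edges of length at most $\ell$. Split it as in Step 1 and output the block of $0$.

The procedure fails if a computed run contains no seed, or if more than $Q$ balls are needed. Otherwise the argument of Step 1, applied to the revealed points, shows that $s$ is admitted. Points are processed in order of discovery, and those found in one ball in order of distance from its center. The procedure also makes sense in $\mathbb R^d$, where it commutes with rotations.

On the torus, with probability tending to one, every cell of a grid of mesh $c\ell$ is occupied. All edges of $M$ then have length at most $\ell$, and a successful run outputs $B_0$.

**Step 4: the procedure in $\mathbb R^d$.** Let $J,J'$ be independent copies of $J(0)$. For every Borel set $W$,
$$\mathbb E\,\#\{y\in\omega\cap W:J(y)\cap J(0)\ne\emptyset\}\le\lambda_c\int_W\mathbb P\big(\operatorname{dist}(J,\,y+J')\le2\ell\big)\,dy .\tag{4}$$
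To see this, generate $J$ and $y+J'$ from independent Poisson processes. Build $\omega$ from the first process on the region revealed by $J$, and from the second elsewhere. This is again a Poisson process. If the two runs are more than $2\ell$ apart, they are also the runs from $0$ and $y$ in $\omega\cup\{0,y\}$. The Mecke formula now gives (4).

Every admitted point $y$ has $s\in J(y)\cap J(0)$. Taking $W=\mathbb R^d$ bounds the expected number of admitted points by $CT^2\ell^d$. So there are at most $L^{19}$ of them with probability tending to one.

By union bounds, the following also hold throughout $\mathbb B_{L^{31}}$ with probability tending to one:

* every open ball of radius $\ell/2$ is occupied;
* every ball of radius $\ell$ contains at most $C\ell^d$ points;
* every $T$-step Prim run started there meets a seed.

The first property gives a new point within distance $\ell$ of the rightmost point of a run, so no run of the procedure stops early. It then needs at most $CL^{28}\ell^d<Q$ balls. Hence it succeeds with probability tending to one.

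Next take $W=\mathbb B_D$ with $D=L^{1.001}$, and put $D_1=L^{1.03}$. The right side of (4) is at most
$$C\ell^d\,\mathbb E\,\#\{(u,v)\in J\times J':|u-v|\le2D\}.$$
If $|u|\le D_1$, both points lie in $\mathbb B_{2D_1}$. Lemma 3.2 with $R=L^{1.06}$ gives
$$\mathbb E|J\cap\mathbb B_{2D_1}|\le C\big(L^{4.346}+L^{11.12-0.03d}\big)\le CL^{4.346}.$$
If $|u|>D_1$, a uniform rotation of $J$ brings $u$ within $2D$ of $v$ with probability at most $C(D/D_1)^{d-1}$. The expected number of admitted points in $\mathbb B_D$ is therefore at most
$$C\ell^d\big(L^{8.692}+L^{18-0.029(d-1)}\big)=o(V).\tag{5}$$

Consider the average of $e$ over the output block, on the event that the procedure succeeds with a block of size at least $V$. By rotation invariance, its expectation is unchanged if each $e(y)$ is replaced by the mean of $e$ over the sphere of radius $|y|$. Since $D/L\to\infty$, the Riemann–Lebesgue lemma shows that these means tend to zero uniformly for $|y|\ge D$. By (5), the other points contribute $o(1)$. So the expectation tends to zero.

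**Step 5: return to the torus.** Project the run in $\mathbb R^d$ onto the torus. This couples it with a run on the torus unless two ball centers $u,v$ have $u-v$ within $2\ell$ of $L\mathbb Z^d\setminus\{0\}$.

That requires $\rho=|u-v|\ge L/2$. Given $\rho$, the vector $u-v$ is uniform on a sphere. Its first $d-2$ coordinates are therefore uniform in a ball of radius $\rho$ in $\mathbb R^{d-2}$. They fall within $2\ell$ of $L\mathbb Z^{d-2}$ with probability at most $C(\ell/L)^{d-2}$.

The coupling thus fails with probability at most $CQ^2(\ell/L)^{d-2}=o(1)$. Together with Steps 3 and 4, this proves (3). ∎

## 4 Consequences for Filtering

### 4.1 What happens to TBDFiltering?

In the sphere model, let $K_n$ be any sequence with $K_n=o(n)$. In the torus model with $d\ge d_0$, let $K_n=n^{1-9/d}$.

**Proposition 4.1.** *In both models:*

1. *If $\alpha,\beta$ are fixed and $\mu$ stays in a compact subset of $(\alpha,1-\beta)$, then with probability tending to one no MST hierarchy satisfies Assumption 2.1 with $K=K_n$.*
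2. *For any MST hierarchy and any parameters, the output $A$ of TBDFiltering satisfies*
$$\mathbb E\big[\,|\operatorname{gain}(A)|\cdot1\{\text{at most }K_n\text{ documents are queried}\}\big]\to0 .$$

*Proof.* We first show that
$$\mathbb E\max_{\operatorname{cut}(A)\le K_n}|\operatorname{gain}(A)|\to0.\tag{6}$$
On the torus this is Theorem 3.3. On the sphere, there are at most $2\sum_{j\le K_n}\binom nj=e^{o(n)}$ such sets. By Hoeffding's inequality, a suitable $o(n)$ uniform queries estimate all their gains within $o(1)$. Apply Theorem 3.1 to the filter that outputs the set with the largest estimated absolute gain.

For the first claim, take a cut as in Assumption 2.1 and let $A$ be the union of its high-quality clusters. Then
$$\operatorname{gain}(A)-\operatorname{gain}([n]\setminus A)\ge\min(1-\beta-\mu,\ \mu-\alpha).$$
By (6), this has vanishing probability.

For the second, TBDFiltering queries at least one document in each cluster of its final cut, and it keeps a union of those clusters. So $\operatorname{cut}(A)$ is less than the number of queried documents, and (6) applies. ∎

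### 4.2 Is the embedding at fault?

The embedding retains the signal. Let $f$ indicate a hemisphere of the sphere, or the half $\{0\le x^{(1)}<1/2\}$ of the torus. We record the standard guarantee for a hierarchy of nested nets, as in cover trees (Beygelzimer et al., 2006).

**Proposition 4.2.** *There is a hierarchy, built from distances alone, with the following property for every $\gamma\in(0,1)$. It has a cut with at most $(C/\gamma)^d$ clusters such that copying one queried label per cluster mislabels an expected fraction at most $\gamma$. On the sphere, $C$ is an absolute constant.*

*Proof.* Greedily choose nested maximal $2^{-j}$-separated subsets $N_j$ of the data. Attach each point of $N_{j+1}$ to its nearest point in $N_j$. Each document is then within $2^{1-j}$ of its ancestor in $N_j$.

Take $2^{1-j}\in(\gamma/8,\gamma/4]$ and query $N_j$. A packing bound gives $|N_j|\le(C/\gamma)^d$.

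On the torus, errors occur only within $\gamma/4$ of the label boundary, a region of volume $\gamma$. On the sphere, the construction commutes with rotations, so the hemisphere may be taken random. It separates two points at angle $\theta$ with probability $\theta/\pi$. ∎

The expected gain is thus at least $1/4-\gamma/2$. On the torus this takes a number of queries independent of $n$. On the sphere with $d=\lceil a\log n\rceil$ it takes $O(n^{a\log(C/\gamma)})$ queries, an arbitrarily small power of $n$ when $a$ is small.

### 4.3 How tight are the bounds?

Theorem 3.1 is optimal in order, since $n$ queries reveal everything. On the torus, MST degrees are bounded and MST edges have length $O(n^{-1/d}\log n)$ with high probability. For the half-torus label, the perfect filter therefore has cut $O(n^{1-1/d}\log n)$. The number of connected pieces needed for a constant gain is $n^{1-\Theta(1/d)}$.

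## 5 Conclusion and Open Problems

The query efficiency of tree-based filtering depends on how the tree is built. On uniform high-dimensional data, affinity clustering needs a linear or nearly linear number of queries for any constant gain, even for labels that a net hierarchy filters cheaply. Further merging rounds cannot repair this. On the sphere, neither can any sampling or prediction rule that uses only the weighted tree.

The results are asymptotic and concern the exact MST of uniform data. They do not contradict the empirical gains of TBDFiltering, since the tree can detect quality that is tied to density or to gaps between topics. The threshold $d_0$ comes from the lace expansion and is not explicit.

Two questions remain. The lattice results of Bai et al. (2026) suggest that the exact exponent on the torus is $1-6/d$, which we have not proved. We also do not know whether the fixed-dimension bound extends to all algorithms that see $M$.

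## Impact Statement

This work is theoretical. It may help practitioners choose a clustering method before spending a labeling budget.

## References

* Aizenman, M. and Newman, C. M. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.*, 1984.
* Bai, T. et al. The minimal spanning forest is disconnected in high dimensions. arXiv:2612.09960, 2026.
* Bateni, M. et al. Affinity clustering: Hierarchical clustering at scale. *NeurIPS*, 2017.
* Beygelzimer, A., Kakade, S. and Langford, J. Cover trees for nearest neighbor. *ICML*, 2006.
* Busa-Fekete, R., Zimmert, J., Zheng, A., Gentile, C. and György, A. TBDFiltering: Sample-efficient tree-based data filtering. arXiv:2601.22016, 2026.
* Dasgupta, S. and Hsu, D. Hierarchical sampling for active learning. *ICML*, 2008.
* Dickson, M. and Liu, Y. Decay of connection probability in high-dimensional continuum percolation. arXiv:2507.19288, 2025.
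* Diskin, S., Easo, P., Radhakrishnan, R. R., Sudakov, B. and Tassion, V. Supercritical sharpness of percolation. arXiv:2603.03257, 2026.
* Duminil-Copin, H. and Tassion, V. A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model. *Comm. Math. Phys.*, 2016.
* Gagolewski, M. et al. Clustering with minimum spanning trees: How good can it be? arXiv:2303.05679, 2023.
* Hajiaghayi, M. and Knittel, M. Improved hierarchical clustering on massive datasets with broad guarantees. arXiv:2101.04818, 2021.
* Hartigan, J. A. Consistency of single linkage for high-density clusters. *JASA*, 1981.
* Hassidim, A., Kelner, J., Nguyen, H. and Onak, K. Local graph partitions for approximation and testing. *FOCS*, 2009.
* Heydenreich, M., van der Hofstad, R., Last, G. and Matzke, K. Lace expansion and mean-field behavior for the random connection model. arXiv:1908.11356, 2019.
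* Jackson, T. S. and Read, N. Theory of minimum spanning trees I. *Phys. Rev. E*, 2010.
* Kpotufe, S., Urner, R. and Ben-David, S. Hierarchical label queries with data-dependent partitions. *COLT*, 2015.
* Nadler, B., Srebro, N. and Zhou, X. Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data. *NeurIPS*, 2009.
* Newman, C. M. and Stein, D. L. Spin-glass model with dimension-dependent ground state multiplicity. *Phys. Rev. Lett.*, 1994.
* Urner, R., Wulff, S. and Ben-David, S. PLAL: Cluster-based active learning. *COLT*, 2013.

## Appendix A: Proof of Lemma 3.2

Let $\omega$ be Poisson of intensity $\lambda_c$, and put $\langle x\rangle=1+|x|$. Write $x\leftrightarrow_Wy$ if some path from $x$ to $y$ has steps of length at most one and all interior points in $\omega\cap W$. Let $\tau(x)=\mathbb P(0\leftrightarrow_{\mathbb R^d}x)$.

Dickson and Liu (2025, Theorem 1.3) prove that, for all sufficiently large $d$, $\tau(x)$ is of order $|x|^{2-d}$ as $|x|\to\infty$. We choose $d_0\ge500$ accordingly, so that
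$$\tau(x)\le C\langle x\rangle^{2-d},\qquad\int\tau=\infty.\tag{7}$$

We also use standard tools for Poisson processes (see Heydenreich et al., 2019, Sections 2.3 and 3.2):

* the Mecke and Margulis–Russo formulas;
* the BK inequality, which bounds the probability of connections with disjoint interiors by the product of their probabilities;
* the stopping set property, by which the process remains Poisson outside an explored region.

The first part of Lemma A.1 follows Duminil-Copin and Tassion (2016), and its moment bound follows Aizenman and Newman (1984). Its near-critical bound and Lemma A.2 are continuum analogues of Lemmas 2.2 and 5.3 of Bai et al. (2026). The two conditionings in Lemma A.3 follow the argument in Diskin et al. (2026, Section 2), which they attribute to Hutchcroft.

**Lemma A.1.**

1. *For every bounded Borel set $W$ and every $x$,*
$$\varphi:=\lambda_c\int_{W^c}\mathbb P(x\leftrightarrow_Wu)\,du\ge1 .$$
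2. *There is $c_0\in(0,1)$ such that the following holds for $R\ge1$. Allow steps of length at most $1+c_0R^{-2}$ and interior points in $\omega\cap\mathbb B_R$. Then any $x,y\in\mathbb R^d$ are connected with probability at most $C\langle x-y\rangle^{2-d}$. The set $\mathcal C_R(x)$ of points of $\omega\cap\mathbb B_R$ connected to $x$ satisfies $\mathbb E|\mathcal C_R(x)|^k\le C_kR^{4k}$ for every integer $k\ge1$.*

*Proof.* (1) For a ball $\Lambda$, let $\chi=\sup_z\mathbb E\,\#\{y\in\omega\cap\Lambda:z\leftrightarrow_\Lambda y\}$. Split a path from $z$ at its first Poisson point outside $W+z-x$. Mecke and BK give
$$\chi\le\lambda_c\operatorname{vol}(W)+\varphi(1+\chi).$$
If $\varphi<1$, this bounds $\chi$ uniformly in $\Lambda$, contradicting (7).

(2) Rescale the step length to one. This adds to the critical process an independent process of intensity $\delta\le Cc_0R^{-2}$. Split a simple path at the added points. Mecke and BK bound the connection probability by
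$$\sum_{j\ge0}\delta^j\int_{\mathbb B_R^j}\tau(x-z_1)\cdots\tau(z_j-y)\,dz .$$
One of $|x-z|$ and $|z-y|$ is at least $|x-y|/2$, so
$$\int_{\mathbb B_R}\langle x-z\rangle^{2-d}\langle z-y\rangle^{2-d}\,dz\le CR^2\langle x-y\rangle^{2-d}.$$
For small $c_0$, the series therefore converges geometrically and gives the stated bound.

Any $k$ points of $\mathcal C_R(x)$ are joined to $x$ by a tree made of at most $2k-1$ paths with disjoint interiors. Apply Mecke and BK and integrate from the leaves inwards. Each path contributes at most $CR^2$, and the number of tree shapes depends only on $k$. ∎

Fix a ball $\Lambda$. For a configuration $\xi$, let $K(\xi)$ consist of the points whose cluster, with steps at most one, is not contained in $\Lambda$. For Borel $U\subseteq\Lambda$, put
$$Z(\xi)=\Lambda^c\cup\{u:\operatorname{dist}(u,K(\xi))\le1\},\qquad\Psi_U(\xi)=\operatorname{vol}\big(U\cap Z(\xi\setminus U)\big).$$

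**Lemma A.2.** *Let $\operatorname{vol}(U)\ge m\ge C$, and let $\xi$ be Poisson of intensity $\lambda_c+\delta$, where $0<\delta\le2^d\lambda_c$. With $\theta=c\,\delta m^{1-4/d}$, we have $\mathbb P(\Psi_U(\xi)\le\theta)\le e^{-\theta}$. The constants do not depend on $\Lambda$ or $U$.*

*Proof.* For $\lambda\ge\lambda_c$, take a Poisson process of intensity $\lambda+1_U$, and let $F(\lambda)=\mathbb P(K\cap U=\emptyset)$. Considering the last point in $U$ on a path leaving $\Lambda$ shows that
$$F(\lambda)=\mathbb E\,e^{-(\lambda+1)\Psi_U}.$$
We claim that $-F'\ge cm^{1-4/d}F$. Integration over $[\lambda_c,\lambda_c+\delta]$ and Markov's inequality then prove the lemma.

Condition on $K$, with $K\cap U=\emptyset$. The remaining points form a Poisson process on $W=Z^c$. A location $u\notin W$ is pivotal if it lies in $U$, or if it is connected through $W$ to a point of the process in $U\cap W$. By Margulis–Russo, it suffices to show that the pivotal locations have conditional expected volume at least $cm^{1-4/d}$.

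This is immediate if $\operatorname{vol}(U\setminus W)\ge m/2$. Otherwise $\operatorname{vol}(U\cap W)\ge m/2$. The process on $W$ contains a critical process $\omega\cap W$ and an independent process of unit intensity on $U\cap W$. Let $k=\lceil c_1m^{1-4/d}\rceil$ for a small constant $c_1$. With probability at least $1/2$, the latter process supplies $k$ independent uniform points $y_1,\dots,y_k$ of $U\cap W$.

Put $A_i=\{u:y_i\leftrightarrow_Wu\}$ and $Z_i=\bigcup_{j<i}A_j$. Given the first $i-1$ clusters, $\omega$ is still Poisson on $W\setminus Z_i$. Apply Lemma A.1(1) to this set and to $y_i$, and separate the locations in $Z_i$. This gives
$$\frac1{\lambda_c}\le\mathbb E\operatorname{vol}\big(A_i\setminus(W\cup Z_i)\big)+\sum_{j<i}\mathbb E\,(\tau*\tau)(y_i-y_j).$$
By (7), $(\tau*\tau)(x)\le C\langle x\rangle^{4-d}$. Its average over any set of volume at least $m/2$ is at most $Cm^{4/d-1}$. For small $c_1$, the last sum is therefore at most $1/(2\lambda_c)$.

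Summing over $i$ gives $\mathbb E\operatorname{vol}(\bigcup_iA_i\setminus W)\ge k/(2\lambda_c)$. All these locations are pivotal, which proves the claim. ∎

Write $I_t=\{v_0=0,v_1,\dots,v_t\}$ for Prim's run, and let $w_t=\operatorname{dist}(v_t,I_{t-1})$. The first $t$ steps reveal the region
$$U_t=\bigcup_{1\le j\le t}\{u:\operatorname{dist}(u,I_{j-1})\le w_j\}.$$
Its Poisson points are exactly $v_1,\dots,v_t$, and given them the process outside $U_t$ is Poisson. Each step enlarges the region continuously until it meets a new point. So the increments of $\operatorname{vol}(U_t)$ are independent exponential variables.

**Lemma A.3.** *For $0<\varepsilon\le1$,*
$$\mathbb P(w_{t+1}>1+\varepsilon)\le C\exp(-c\,\varepsilon^2t^{1-4/d}).$$

*Proof.* We may assume that $t$ is large. Rescale $1+\varepsilon$ to one. The intensity becomes $\lambda=\lambda_c+2\delta$, with $c\varepsilon\le\delta\le2^d\lambda_c$. Write the process as $\xi\cup\zeta$, with independent parts of intensities $\lambda_c+\delta$ and $\delta$.

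Put $U=U_t$ and $m=t/(2\lambda)$, so that $\mathbb P(\operatorname{vol}(U)<m)\le e^{-ct}$. Let
$$E=\{w_{t+1}>1,\ U\subseteq\Lambda,\ \operatorname{vol}(U)\ge m\}.$$

First condition on the run up to time $t$. The variable $\Psi_U(\xi)$ depends only on points outside $U$. So Lemma A.2 gives $\mathbb P(E,\ \Psi_U(\xi)\le\theta)\le e^{-\theta}$.

Next, on $E$ the clusters of $v_1,\dots,v_t$ lie within $I_t$, and hence within $\Lambda$. None of these points can therefore lie in $Z(\xi)$, so $\zeta\cap Z(\xi)\cap U=\emptyset$.

Let $U'$ be the region revealed by $t$ steps after deleting $\zeta\cap Z(\xi)$. On $E$ no selected point is deleted, so $U'=U$. Given $\xi$ and $\zeta\setminus Z(\xi)$, the set $U'$ is fixed and the deleted points are Poisson of intensity $\delta$ on $Z(\xi)$. Since $\Psi_U(\xi)\le\operatorname{vol}(U\cap Z(\xi))$,
$$\mathbb P(E,\ \Psi_U(\xi)>\theta)\le\mathbb P\big(\operatorname{vol}(U'\cap Z(\xi))>\theta,\ \zeta\cap Z(\xi)\cap U'=\emptyset\big)\le e^{-\delta\theta}.$$
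Add the three bounds and let $\Lambda$ increase to $\mathbb R^d$. ∎

*Proof of Lemma 3.2.* Put $\varepsilon=c_0R^{-2}$ and $t_0=\lceil R^{4.1}\rceil$. We have $4.1(1-4/d)>4$. By Lemma A.3, $w_t\le1+\varepsilon$ for all $t_0<t\le T$, except on an event whose probability decays faster than any power of $R$. That event contributes $O(1)$ to the expectation.

Otherwise, let $\sigma$ be the last index at most $t_0$ with $w_\sigma>1+\varepsilon$, or $0$ if there is none. If $\sigma\ge1$, all later points are farther than $1+\varepsilon$ from $I_{\sigma-1}$. So every $v_t$ with $\sigma<t\le T$ is reached from $v_\sigma$ by a path with increasing indices and steps at most $1+\varepsilon$.

Define $\mathcal C^j$ as $\mathcal C_R(v_j)$, using only points outside $U_j$. Given the first $j$ steps, it obeys the bounds of Lemma A.1(2).

Suppose $v_t\in\mathbb B_r$. If its path stays in $\mathbb B_R$, then $v_t\in\mathcal C^\sigma$. If not, then $v_t\in\mathcal C^j$, where $v_j$ is the last point of the path outside $\mathbb B_R$. Hence
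$$|I_T\cap\mathbb B_r|\le t_0+1+\max_{j\le t_0}|\mathcal C^j|+\sum_{j<T}1\{v_j\notin\mathbb B_R\}\,|\mathcal C^j\cap\mathbb B_r| .$$
The moment bound with $k=41$ shows that the maximum has expectation at most $(C(t_0+1)R^{164})^{1/41}\le CR^{4.1}$. Since $r\le R/2$, each term of the sum has expectation at most $Cr^dR^{2-d}$. This proves the lemma. ∎
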